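# Finite-State Convex Hull Descriptions Are Decidable Given the Affine Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

In many convex hull theorems, both the feasible points and the proposed inequalities are recognized by finite automata that read the instance. Examples include lexicographically bounded vectors, prefixes of the binary reflected Gray code, and stable sets of series-parallel graphs. We prove that it is decidable whether such a system describes the convex hull for every instance, provided that the system implies the equations of the affine hull. This proviso is vacuous for full-dimensional polytopes, and without it the problem is undecidable. The automata may read words or trees, and the system may have exponentially many rows and exponentially large coefficients. Under the same proviso, convex hull statements written in monadic second-order logic are decidable on graphs of bounded treewidth. We also show that, if a family has any finite-state description, then a finite-state list of its facets can be computed from the automaton for the feasible points alone.

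Keywords: integer programming, polyhedral theory, finite automata, treewidth, decidability

MSC: 90C10, 90C57, 68Q45, 03B25

## 1 Introduction

Complete linear descriptions are known for many infinite families of discrete sets. Among them are binary vectors of given parity [12], lexicographically bounded vectors [16, 20], pairs of lexicographically ordered columns [14], on/off sequences with minimum run lengths [17], and stable sets of series-parallel graphs [5]. Angulo [1] recently added the intervals of the binary reflected Gray code, with a recursive description in general and closed forms for prefixes and suffixes. In such results validity is usually a short check, while completeness requires an argument made for the family at hand. Enumerating the facets of small instances can suggest a description, but it does not prove one.

These families have something in common. After parameters such as the run lengths are fixed, feasibility is recognized by a finite automaton that reads the instance together with the candidate point. This is known to give an extended formulation of linear size, both for words [19, 10, 25] and for problems definable in monadic second-order logic on graphs of bounded treewidth [15]. Those results do not identify the inequalities needed in the original variables. Composition theorems [18, 6] give conditions under which two descriptions can be glued. Finkel and Leroux [9] compute the closed convex hull of a regular set of integer vectors, but their automaton reads digits and the dimension is fixed. We know of no general procedure that decides a convex hull statement for finite-state families of unbounded dimension. Even for a single explicit system, recognizing integrality is coNP-complete [21].

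Our starting point is that the inequalities are often finite-state as well. An automaton can check the closed-form rows of [1], and the separation algorithm of that paper retains only a bounded signature of each row. We ask whether this property alone makes it possible to settle completeness mechanically.

For each instance $t$, a word or a tree, let $P_t$ be the convex hull of the points accepted by one automaton. Let $Q_t$ be the polyhedron defined by the inequalities accepted by a second automaton. We give an algorithm that decides the statement
$$Q_t=P_t\quad\text{for every instance } t,$$
under the assumption that $Q_t\subseteq\operatorname{aff}(P_t)$ for every instance. If the inequalities are valid, the instances satisfying $Q_t=P_t$ then form a regular language. The assumption holds when the polytopes are full-dimensional, and we show that it cannot be removed. Once the affine hull is accounted for, the facet part of such a theorem is therefore decidable.

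We draw two consequences. First, a description need not be guessed: if some finite-state description exists, an algorithm finds one with exactly one row per facet. Second, under the same assumption on the affine hull, convex hull statements definable in monadic second-order logic are decidable on graphs of bounded treewidth. For valid systems, exactness on a given graph can be tested in linear time. This applies, for example, to the recognition of $t$-perfect graphs and ideal matrices of bounded treewidth.

The proof uses three familiar tools. Faces are encoded by sets of transitions, as in the polyhedral theory of dynamic programming [19]. A family of faces is shown to be complete by passing across ridges, a principle that also underlies completeness tests for a single polytope [13]. Dimensions are counted as in realizations of linear codes on trees [11]. The obstacle is that the dimension of a face depends on the rank of its tight rows, which an automaton cannot follow in general. We replace the span of these rows by a larger space defined through local conditions. Its dimension is a sum of finite-state terms, never exceeds the codimension of the face, and equals the codimension whenever the description is exact.

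Section 2 defines finite-state families and systems and shows that tightness is a regular condition. Section 3 proves the decision theorem and its undecidable counterpart. Section 4 treats the computation of descriptions, and Section 5 treats graphs. Section 6 lists limitations and open questions.

## 2 Finite-state families and systems

### 2.1 Definitions

Trees are finite, rooted and ordered, with at most two children per node. We write $D(v)$ for the set consisting of a node $v$ and its descendants. A word is a tree that is a path, with its first letter at the leaf. We consider trees $t$ with a letter $t_v$ from a finite alphabet $\Sigma$ at each node. A *labeling* of $t$ assigns to each node a symbol from another finite alphabet.

Automata are deterministic and work from the leaves to the root. The *transition* at a node consists of the symbols at that node and the states at its children, and it determines the state at the node. A tree is accepted if its root state is accepting. A set of trees, each equipped with a fixed number of labelings, is *regular* if it is the language of an automaton.

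We use the theorem of Thatcher and Wright [24] and Doner [8]: regular sets are exactly those definable in monadic second-order logic, the translations are effective, and emptiness is decidable. In particular, a condition built from regular conditions by Boolean connectives and quantifiers over nodes and labelings is regular. Whenever we assert that a set is regular, an automaton for it can be computed from the given data.

Fix a number $d(\sigma)\ge0$ for each $\sigma\in\Sigma$. A node $v$ of $t$ carries a vector $x_v$ of $d(t_v)$ variables, so the ambient space has dimension $N:=\sum_v d(t_v)$.

**Definition 2.1** (Finite-state family). A finite-state family is a regular set of pairs $(t,x)$, where each $x_v\in\mathbb Q^{d(t_v)}$ comes from a fixed finite set of vectors. Let $X_t\subseteq\mathbb R^N$ be the set of points paired with $t$, and let $P_t:=\operatorname{conv}(X_t)$. The tree $t$ is an *instance* if $X_t\neq\emptyset$.

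**Definition 2.2** (Finite-state system). A finite-state system is a regular set of pairs $(t,r)$, where each
$$r_v=(c_v,\beta_v,\mu_v)\in\mathbb Q^{d(t_v)}\times\mathbb Q\times\mathbb Q_{>0}$$
comes from a fixed finite set. Let $m_v$ be the product of $\mu_u$ over $v$ and its ancestors. The *row* $r$ is the inequality
$$r(x):=\sum_v m_v\,(\beta_v-c_v^\top x_v)\ge0, \tag{1}$$
and its *normal* is $(m_vc_v)_v$. Let $R_t$ be the finite set of rows paired with $t$, and let
$$Q_t:=\{x\in\mathbb R^N: r(x)\ge0\text{ for all }r\in R_t\}.$$

A system is *valid* if $P_t\subseteq Q_t$ for every instance, and *exact* if $P_t=Q_t$ for every instance. It is *additive* if all multipliers $\mu_v$ equal one. To restrict a statement to a regular class of instances, we intersect the family with that class.

### 2.2 Examples

**Example 2.3** (Gray intervals). Let the $j$-th letter of $t$ consist of the $j$-th binary digits of two integers $a\le b$, most significant first. The $j$-th digit of the Gray index of $x\in\{0,1\}^n$ is $x_1\oplus\dots\oplus x_j$. An automaton can maintain this parity and compare the index with $a$ and $b$. Hence the Gray interval polytopes $P_n[a,b]$ of [1] form a finite-state family.

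Suppose that $a=0$. Apart from the cube bounds, each row of [1, Theorem 5.4] chooses a position $k$ with $b_k=0$ and splits $\{j<k:b_j=1\}\cup\{k\}$ into maximal blocks. The coefficient is $1$ at the start of a block and $-1$ elsewhere in it. The right-hand side is the number of blocks minus one, which we obtain by charging $1$ at the start of each block and $-1$ at position $k$. This is an additive finite-state system. It fixes the coordinates at the leading zeros of $b$, and these are the only equations of the affine hull [1, Proposition 2.5].

**Example 2.4** (Many rows and large coefficients). The convex hull of the binary vectors of even weight is described by the cube bounds and the inequalities
$$\sum_{j\in S}x_j-\sum_{j\notin S}x_j\le|S|-1,\qquad |S|\text{ odd}$$
[12]. These exponentially many rows form an additive finite-state system. In the description of two lexicographically ordered columns [14], the coefficients stay constant or double between consecutive positions, according to a locally chosen pattern. That system is finite-state with multipliers $1$ and $2$.

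### 2.3 Tight rows

An automaton cannot in general test whether a long sum vanishes. It can do so when the sum is nonnegative on a regular language. The proof is the usual potential argument for shortest paths.

Let each symbol $\gamma$ of a finite alphabet have rational weights $\omega(\gamma)$ and $\mu(\gamma)>0$. For a tree $s$ over this alphabet, define
$$W_v(s):=\mu(s_v)\Big(\omega(s_v)+\sum_{u\text{ child of }v}W_u(s)\Big),$$
and let $W(s)$ be the value at the root.

**Lemma 2.5** (Nonnegative sums). *Let $\mathcal L$ be the language of a given automaton, whose state at $v$ is denoted by $q_v$. It is decidable whether $W\ge0$ on $\mathcal L$. If so, the following hold.*

*(i) The set $\{s\in\mathcal L:W(s)=0\}$ is regular. One can compute a rational function $\pi$ on the states such that $W_v(s)=\pi(q_v)$ at every node of every tree in this set.*

*(ii) If $\mu\equiv1$, the set $\{s\in\mathcal L:W(s)\le1\}$ is regular.*

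*Proof.* Discard the states that occur in no accepted tree, together with the transitions that involve them. Consider the finite linear system
$$\pi(q)\le\mu(\gamma)\Big(\omega(\gamma)+\sum_i\pi(q_i)\Big),\qquad \pi(q')\ge0. \tag{2}$$
It has one inequality for each transition with symbol $\gamma$, child states $q_i$ and resulting state $q$, and one for each accepting state $q'$.

Suppose that $W\ge0$ on $\mathcal L$. Let $\pi(q)$ be the infimum of $W(s)$ over the trees $s$ with root state $q$. The state $q$ occurs at a node of some accepted tree. Substituting $s$ at that node gives an accepted tree of value $\alpha W(s)+\alpha'$, where $\alpha>0$ and $\alpha'$ do not depend on $s$. Thus $\pi(q)$ is finite. These infima satisfy (2).

Conversely, let $\pi$ be any solution of (2). For $s\in\mathcal L$, let $e_v\ge0$ be the slack in (2) of the transition at $v$. Then
$$W_v(s)-\pi(q_v)=e_v+\mu(s_v)\sum_{u\text{ child of }v}\big(W_u(s)-\pi(q_u)\big). \tag{3}$$
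By induction, $W_v(s)\ge\pi(q_v)$, with equality if and only if $e_u=0$ for all $u\in D(v)$. In particular, $W(s)\ge0$.

Nonnegativity is therefore equivalent to feasibility of (2). Linear programming decides this and returns a rational solution. Moreover, $W(s)=0$ holds exactly when $\pi$ vanishes at the root state and all $e_v$ vanish, which proves (i).

If $\mu\equiv1$, then $W(s)=\pi(q_{\rm root})+\sum_ve_v$. The terms are nonnegative and come from a finite set of rationals. An automaton can add them until the total exceeds one, which proves (ii). $\square$

Given a family and a system, let $q_v(x)$ and $\rho_v(r)$ denote the states of their automata. Apply Lemma 2.5 to the product automaton on triples $(t,x,r)$, with weights $\beta_v-c_v^\top x_v$ and $\mu_v$. Then $W=r(x)$, so validity is decidable. For a valid system, the condition $r(x)=0$ on $x\in X_t$ and $r\in R_t$ is regular. Whenever it holds, we have
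$$\sum_{u\in D(v)}m_u(\beta_u-c_u^\top x_u)=\frac{m_v}{\mu_v}\,\pi\big(q_v(x),\rho_v(r)\big)\quad\text{for every }v. \tag{4}$$

## 3 A finite-state test for exactness

In Sections 3.1 and 3.2 we fix a family, a valid system and an instance $t$. We identify a face $F$ of $P_t$ with the set $H=F\cap X_t$ and write $\dim H:=\dim F$. A row is *tight on $H$* if it vanishes at every point of $H$.

### 3.1 Encoding faces

Let $\tau_v(x)$ be the transition at $v$ in the run on $(t,x)$, and let $\tau_v(H):=\{\tau_v(x):x\in H\}$.

**Lemma 3.1** (Splicing). *Let $H$ be a face. If $x,y\in H$ and $q_v(x)=q_v(y)$, then the point that agrees with $y$ on $D(v)$ and with $x$ elsewhere belongs to $H$. Consequently,*
$$H=\{x\in X_t:\tau_v(x)\in\tau_v(H)\text{ for every }v\}.$$

*Proof.* Exchanging the parts of $x$ and $y$ on $D(v)$ gives two accepted points $z,z'$ with $z+z'=x+y$. Since $H$ is a face, both belong to $H$.

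Now let $x$ belong to the displayed set. We show, by induction from the leaves, that for each $v$ some point of $H$ agrees with $x$ on $D(v)$. Choose $y\in H$ with $\tau_v(y)=\tau_v(x)$. For each child $u$ of $v$, induction gives $y^u\in H$ that agrees with $x$ on $D(u)$, so $q_u(y^u)=q_u(x)=q_u(y)$. Splicing the points $y^u$ into $y$, one after the other, gives the required point. At the root we obtain $x\in H$. The opposite inclusion is immediate. $\square$

A labeling $\eta$ by sets of transitions defines
$$H(\eta):=\{x\in X_t:\tau_v(x)\in\eta_v\text{ for all }v\}.$$
The condition $x\in H(\eta)$ is regular. By Lemma 3.1, every face has this form.

Let $\Lambda_t$ consist of $\emptyset$ and all sets
$$\{x\in X_t:r(x)=0\text{ for all }r\in R'\},\qquad R'\subseteq R_t.$$
These are the faces obtainable from the proposed system, and $X_t$ is among them. We write $H\lessdot H'$ if $H\subsetneq H'$ are members of $\Lambda_t$ with no member strictly between them.

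**Lemma 3.2** (Quantifying over faces). *The conditions $H(\eta)\in\Lambda_t$, $H(\eta)\subseteq H(\eta')$ and $H(\eta)\lessdot H(\eta')$ are regular. Quantifiers over members of $\Lambda_t$ preserve regularity.*

*Proof.* Inclusion is expressed by a quantifier over $x$. Since tightness at a point is regular, so is the condition that $r\in R_t$ is tight on $H(\eta)$. A nonempty set $H(\eta)$ belongs to $\Lambda_t$ exactly when it contains every $x\in X_t$ at which all rows tight on $H(\eta)$ vanish. This condition uses only quantifiers over labelings.

Every member of $\Lambda_t$ is a face and hence equals some $H(\eta)$. We can therefore quantify over $\Lambda_t$ by quantifying over $\eta$. In particular, we can express $\lessdot$. $\square$

A *complete flag* of a face is a chain from $\emptyset$ to that face with one face of each dimension. We consider the following property of $\Lambda_t$:

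(D) Whenever $H\lessdot H'\lessdot H''$, some member of $\Lambda_t$ other than $H'$ lies strictly between $H$ and $H''$.

The face lattice of a polytope has this property, because each interval of length two has exactly two intermediate faces [27].

**Lemma 3.3** (One flag suffices). *If $\Lambda_t$ satisfies (D) and contains a complete flag of $P_t$, then it contains every face of $P_t$.*

*Proof.* Call a nonempty face good if $\Lambda_t$ contains a complete flag of it. We prove by induction on dimension that all faces of a good face $F$ belong to $\Lambda_t$. Dimension zero is immediate. Otherwise $F$ has a good facet.

Let $F_1$ be any good facet of $F$, and let $F_2$ be a facet sharing a ridge $G$ with it. If $F$ is a segment, take $G=\emptyset$. By induction, all faces of $F_1$ belong to $\Lambda_t$, so $G\lessdot F_1\lessdot F$. The member provided by (D) must be $F_2$. A complete flag of $G$ then shows that $F_2$ is good.

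The facets of a polytope are connected through its ridges. Hence every facet of $F$ is good, and induction finishes the proof. $\square$

Property (D) is regular by Lemma 3.2. It remains to certify that a chain in $\Lambda_t$ skips no dimension.

### 3.2 A local bound on codimension

Fix a nonempty $H\in\Lambda_t$. Let
$$C(H):=\{w\in\mathbb R^N:w^\top x\text{ is constant on }H\},$$
so that $\dim C(H)=N-\dim H$. Let $T(H)\subseteq C(H)$ be the set of normals of the rows tight on $H$.

Put $K_v:=\{q_v(x):x\in H\}$. For $w\in C(H)$ and $x\in H$, the partial sum $\sum_{u\in D(v)}w_u^\top x_u$ depends only on $q_v(x)$. Indeed, splicing two points with the same state at $v$ gives a point of $H$, and so does not change the total sum. The partial sum therefore defines a function on $K_v$. Let $p_v(w)$ be its class modulo constant functions. This class is linear in $w$, and it is zero at the root.

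The local data of $w$ at $v$ are
$$\lambda_v(w):=\big(w_v,\ p_v(w),\ (p_u(w))_{u\text{ child of }v}\big).$$
Define
$$B_v:=\operatorname{span}\lambda_v(T(H)),\qquad S_v:=\operatorname{span}p_v(T(H)),$$
$$U(H):=\{w\in C(H):\lambda_v(w)\in B_v\text{ for every }v\},\qquad \delta(H):=\dim U(H).$$
Thus a vector of $U(H)$ looks like a combination of tight normals near each node, although the combination may change from node to node. By construction,
$$\operatorname{span}T(H)\subseteq U(H)\subseteq C(H). \tag{5}$$

**Lemma 3.4** (Local dimension formula). *We have*
$$\delta(H)=\sum_v\varepsilon_v(H),\qquad\text{where }\varepsilon_v(H):=\dim B_v-\dim S_v.$$
*Moreover, $\delta(H')\le\delta(H)$ whenever $H\subseteq H'\in\Lambda_t$.*

*Proof.* Call a family $(b_v)\in\prod_vB_v$ consistent if, for every child $u$ of every node $v$, the elements $b_u$ and $b_v$ prescribe the same class on $K_u$. The linear map $w\mapsto(\lambda_v(w))_v$ sends $U(H)$ injectively into the space of consistent families. We claim that it is onto.

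Take a consistent family, with coefficient vectors $w_v$ and classes represented by functions $\phi_v$ on $K_v$. For each $v$, the function
$$x\longmapsto\phi_v(q_v(x))-w_v^\top x_v-\sum_{u\text{ child of }v}\phi_u(q_u(x))$$
is constant on $H$. This is because being constant is a linear condition on $b_v$, and the generators of $B_v$ satisfy it. By induction from the leaves,
$$\sum_{u\in D(v)}w_u^\top x_u-\phi_v(q_v(x))$$
is constant on $H$ for every $v$. At the root, $\phi_v$ is constant, so $w\in C(H)$. At every node, $\phi_v$ represents $p_v(w)$. Hence $\lambda_v(w)=b_v\in B_v$ for all $v$, and the claim follows.

We now count consistent families from the root downward. The root element is arbitrary, and $S_{\rm root}=0$. Once the element at the parent of $u$ is chosen, it prescribes a class in $S_u$. The projection $B_u\to S_u$ is onto, so the choices for $b_u$ form a nonempty affine space of dimension $\dim B_u-\dim S_u$. Adding these dimensions proves the formula.

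Finally, suppose that $H\subseteq H'$. Then $C(H')\subseteq C(H)$ and $T(H')\subseteq T(H)$. For $w\in C(H')$, the local data with respect to $H$ are obtained from those with respect to $H'$ by restricting functions to smaller sets of states. This linear map sends the space $B_v$ of $H'$ into that of $H$. Therefore $U(H')\subseteq U(H)$. $\square$

**Lemma 3.5** (Regular dimension comparisons). *For nonempty members $H\subseteq H'$ of $\Lambda_t$, encoded by labelings, each of the conditions*
$$\delta(H)=0,\qquad\delta(H)=N,\qquad\delta(H)\le\delta(H')+1$$
*is regular.*

*Proof.* Let $r$ be tight on $H$, with normal $w$. Write $\rho_v=\rho_v(r)$, and use brackets for classes modulo constants. In (4), the terms $m_u\beta_u$ do not depend on $x$. Also, $m_u/\mu_u=m_v$ for every child $u$ of $v$. Hence
$$\lambda_v(w)=m_v\Big(c_v,\ \big[-\pi(\cdot,\rho_v)/\mu_v\big],\ \big([-\pi(\cdot,\rho_u)]\big)_{u\text{ child of }v}\Big).$$
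Up to the positive factor $m_v$, this vector is determined by $\tau_v(H)$ and the transition of $r$ at $v$. The set $\tau_v(H)$ supplies $K_v$ and the sets $K_u$.

Let $\theta_v(H)$ be the set of transitions used at $v$ by the rows tight on $H$. It follows that $\varepsilon_v(H)$ is a computable function of the pair $(\tau_v(H),\theta_v(H))$, which ranges over a finite set independent of $t$.

A transition belongs to $\tau_v(H)$ exactly when some $x\in H$ uses it at $v$. It belongs to $\theta_v(H)$ exactly when some row tight on $H$ uses it at $v$. Both statements are expressed by quantifiers over labelings. Thus the condition that a labeling equals $(\varepsilon_v(H))_v$ is regular.

Attach these labelings to the encodings of $H$ and $H'$. On the resulting regular set, consider the three sums
$$\sum_v\varepsilon_v(H),\qquad\sum_v\big(d(t_v)-\varepsilon_v(H)\big),\qquad\sum_v\big(\varepsilon_v(H)-\varepsilon_v(H')\big).$$
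They equal $\delta(H)$, $N-\delta(H)$ and $\delta(H)-\delta(H')$. All three are nonnegative, by (5) and Lemma 3.4. Apply Lemma 2.5 and quantify out the attached labelings. $\square$

### 3.3 Exactness

We can now combine the combinatorial and dimensional tests.

**Theorem 3.6** (Exactness test). *Given a finite-state family and a valid finite-state system, one can compute a regular set $\mathcal T$ of instances with the following properties.*

*(i) If $Q_t=P_t$, then $t\in\mathcal T$.*

*(ii) If $t\in\mathcal T$, then $\Lambda_t$ is the face lattice of $P_t$, every nonempty face satisfies $\delta(H)=N-\dim H$, and*
$$Q_t\cap\operatorname{aff}(P_t)=P_t.$$

*Proof.* Let $\mathcal T$ consist of the instances that satisfy (D) and the following two conditions:

(A) $\delta(H)=N$ whenever $\emptyset\lessdot H$.

(B) $\delta(H)\le\delta(H')+1$ whenever $\emptyset\ne H\lessdot H'$.

This set is regular by Lemmas 3.2 and 3.5.

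Suppose that $Q_t=P_t$. Every nonempty face is obtained by setting some rows to equality, and its affine hull is the solution set of all rows tight on it, taken as equations. Hence $\Lambda_t$ is the face lattice, and $\operatorname{span}T(H)=C(H)$ for every nonempty face. By (5), $\delta(H)=N-\dim H$. Conditions (A), (B) and (D) follow, which proves (i).

Now suppose that $t\in\mathcal T$. Take any maximal chain
$$\emptyset\lessdot H_0\lessdot H_1\lessdot\dots\lessdot H_k=X_t.$$
Its members are distinct nested faces, so $\dim H_j\ge j$. Conditions (A) and (B), together with (5), give
$$N-j\le\delta(H_j)\le N-\dim H_j\le N-j.$$
Equality holds throughout, and the chain is a complete flag. By Lemma 3.3, $\Lambda_t$ is the entire face lattice. Every nonempty face lies in a maximal chain, so the formula for $\delta$ holds.

Each facet is an intersection of faces defined by single rows. By maximality, it is defined by one of those rows. Inside its affine hull, a polytope is the intersection of its facet halfspaces. Together with validity, this proves $Q_t\cap\operatorname{aff}(P_t)=P_t$. $\square$

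**Theorem 3.7** (Decidability of convex hull descriptions). *Let a finite-state family and a finite-state system be given.*

*(i) Under the assumption that $Q_t\subseteq\operatorname{aff}(P_t)$ for every instance, it is decidable whether the system is exact.*

*(ii) Without that assumption, it is decidable whether, for every instance, $P_t$ is full-dimensional and equal to $Q_t$.*

*In either case, if the system is valid, the individual instances that have the property in question form a regular set.*

*Proof.* First decide validity by Lemma 2.5. If it fails, both answers are negative. Otherwise compute $\mathcal T$.

Under the assumption in (i), Theorem 3.6 shows that $Q_t=P_t$ if and only if $t\in\mathcal T$. For (ii), the same theorem shows that $P_t$ is full-dimensional and equal to $Q_t$ if and only if $t\in\mathcal T$ and $\delta(X_t)=0$. This condition is regular by Lemma 3.5.

The set of all instances is regular as well. In both cases it remains to test inclusion between two regular sets. $\square$

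### 3.4 The role of the affine hull

The assumption in Theorem 3.7(i) cannot be removed, even when every polytope $P_t$ is a point. We use the standard encoding of Post's correspondence problem by linear recurrences [23, 22].

**Proposition 3.8** (Undecidability without the affine hull). *Exactness is undecidable for valid additive systems on words, even if $Q_t\subseteq[0,1]^N$ and $X_t=Q_t\cap\mathbb Z^N=\{0\}$ for every instance.*

*Proof.* Take pairs $(g_\sigma,h_\sigma)$, $\sigma\in\Sigma$, of nonempty strings over the digits $\{2,3\}$. It is undecidable whether some nonempty word $t$ satisfies $g_{t_1}\cdots g_{t_n}=h_{t_1}\cdots h_{t_n}$ [23]. Let $\operatorname{val}$ denote value in base four, which is injective on these strings.

For a word $t$, use variables $\xi_i,y_i,z_i\in[0,1]$, $1\le i\le n$, and put $y_0=z_0=0$. Impose $\xi_i=\xi_{i-1}$ for $i\ge2$, the recurrences
$$y_i=4^{|g_{t_i}|}y_{i-1}+\operatorname{val}(g_{t_i})\,\xi_i,\qquad z_i=4^{|h_{t_i}|}z_{i-1}+\operatorname{val}(h_{t_i})\,\xi_i,$$
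and the equation $y_n=z_n$. Each equation gives two rows that involve at most two consecutive positions. The system is therefore additive and finite-state.

The recurrences give
$$y_n=\xi_1\operatorname{val}(g_{t_1}\cdots g_{t_n}),\qquad z_n=\xi_1\operatorname{val}(h_{t_1}\cdots h_{t_n}).$$
If the two strings differ, then $Q_t=\{0\}$. If they agree, then $Q_t$ is a nondegenerate segment, parametrized by $\xi_1$, on which $0\le\xi_1\le1/2$. In both cases its only integral point is zero. The system is thus exact if and only if the correspondence problem has no solution. $\square$

## 4 Computing descriptions

### 4.1 Facets, separation and growth

The test also applies when no description has been proposed. Facets are taken relative to the affine hull, and a point is regarded as having none.

**Theorem 4.1** (Computing the facets). *There is an algorithm that, given a finite-state family, halts whenever the family has an exact finite-state system. Whenever it halts, it returns a finite-state system with exactly one row for each facet of each $P_t$ and no other rows. In that case the following also hold.*

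*(i) Given $t$ and $\bar x$, one can find a violated row of this system, or establish that there is none, with a number of arithmetic operations linear in the size of $t$.*

*(ii) For a family on words, the maximum number of facets over instances of length at most $n$ is bounded, is $\Theta(n^k)$ for an integer $k\ge1$, or is $2^{\Theta(n)}$. The case and the value of $k$ are computable.*

*(iii) For a family on words over a one-letter alphabet, the series $\sum_n\sum_H y^{\dim H}z^n$ is a computable rational function, where $H$ ranges over the nonempty faces of the polytope for length $n$.*

*Proof.* Enumerate all finite-state systems. Stop at the first valid one for which $\mathcal T$ contains every instance. An exact system passes this test by Theorem 3.6(i).

When the search stops, $\Lambda_t$ is the face lattice of $P_t$ for every instance. Keep the rows whose tight set $H$ satisfies $\emptyset\ne H\lessdot X_t$. Among rows with the same tight set, keep the lexicographically first, with nodes listed in preorder. Both selections are regular, and they leave one row per facet.

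For (i), compute at each node and for each state of the row automaton the minimum of $W_v$ over partial rows that reach this state. Positive multipliers make the recursion for $W_v$ monotone, so each node requires a constant number of operations.

For (ii), project the row automaton onto $\Sigma$, storing the last row symbol in the state. The accepting runs of the resulting nondeterministic automaton on $t$ correspond bijectively to the facets of $P_t$. By the theorem of Weber and Seidl [26], the maximum number of accepting runs on words of length at most $n$ has one of the stated growth rates, and that rate is computable.

For (iii), the labelings $(\tau_v(H),\varepsilon_v(H))_v$ form a regular set in bijection with the nonempty faces. Moreover, $\dim H=\sum_v(d(t_v)-\varepsilon_v(H))$. The transfer matrix of a deterministic automaton for this set gives the rational function. $\square$

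### 4.2 Families of bounded excess

For additive systems on words, the existence of a description has a geometric characterization. Assume that the feasible points are integral. An integral vector $c$ has *excess at most $K$* on $X_t$ if $\|c\|_\infty\le K$ and some maximizer $x^0$ of $c^\top x$ over $X_t$ satisfies
$$\sum_{u=i}^jc_u^\top(x_u-x_u^0)\le K\qquad\text{for all }x\in X_t\text{ and }1\le i\le j\le n. \tag{6}$$
In words, no feasible point gains more than $K$ over $x^0$ on any window. This is a condition in the spirit of the unit exterior excess of [1, Proposition 3.2].

**Proposition 4.2** (Bounded excess). *A finite-state family of integral points on words has an exact additive finite-state system if and only if, for some $K$, every $P_t$ is described by supporting inequalities whose normals have excess at most $K$. For each given $K$, it is decidable whether all $P_t$ are full-dimensional and all their facets have such normals.*

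*Proof.* Take an exact additive system and scale its data to be integral. Rows that are tight nowhere on $P_t$ are redundant and can be deleted. Let $M$ bound the absolute value of the potential $\pi$ in Lemma 2.5.

Consider a remaining row and a point $x^0\in X_t$ at which it is tight. By (3), the sum of $\beta_u-c_u^\top x_u$ over a window is a difference of two potentials plus nonnegative terms $e_u$, where the empty prefix has potential zero. The sum is therefore at least $-2M$ for every $x\in X_t$. For $x^0$ the terms $e_u$ vanish, so the sum is at most $2M$. Subtracting gives (6) with bound $4M$. The coefficients are bounded as well.

For the converse, fix $K$ and read a tuple $(t,c,x^0,x)$ with $\|c\|_\infty\le K$. Put $g_j:=c_j^\top(x_j-x_j^0)$. An automaton checks all window bounds by maintaining $h_0=0$ and $h_j=\max\{0,h_{j-1}+g_j\}$, and rejecting if $h_j>K$.

It can also check that $\sum_jg_j\le0$. The running total is at most $K$. Once that total is at most $-K$, the window bounds prevent the final total from being positive, so its value need no longer be stored.

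Quantifying over $x\in X_t$ shows that the triples $(t,c,x^0)$ witnessing excess at most $K$ form a regular set. Setting $\beta_j:=c_j^\top x_j^0$ gives a valid additive finite-state system consisting of all the supporting inequalities in question. This proves the converse. Applying Theorem 3.7(ii) to this system proves the last assertion. $\square$

## 5 Graphs of bounded treewidth

We consider graphs whose vertices and edges may carry labels from a fixed finite set. Variables are indexed by the elements with designated labels, for instance by all vertices or all edges. Formulas are in counting monadic second-order logic. They may quantify over vertices, edges and sets of either, and may test incidence, labels and cardinalities modulo fixed integers.

A formula $\varphi(X)$ defines the convex hull $P_G$ of the incidence vectors of the sets of variable-carrying elements that satisfy it in $G$. A *template* consists of a formula $\psi(Z_1,\dots,Z_m)$ and rational constants $\alpha_j,\gamma_j$. It generates the inequalities
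$$\sum_{j=1}^m\alpha_j\,x(Z_j)\le\gamma_0+\sum_{j=1}^m\gamma_j|Z_j|\qquad\text{whenever }G\models\psi(Z_1,\dots,Z_m),$$
where $x(Z)$ is the sum of the variables indexed by elements of $Z$. A finite list of templates defines a polyhedron $Q_G$.

Let $\mathcal G$ be the class of graphs that have treewidth at most $k$, satisfy a given sentence, and have $P_G\neq\emptyset$.

**Theorem 5.1** (Convex hull theorems on bounded treewidth). *Given $k$, the sentence, $\varphi$ and the templates, the following hold.*

*(i) It is decidable whether $P_G\subseteq Q_G$ for all $G\in\mathcal G$.*

*(ii) It is decidable whether, for all $G\in\mathcal G$, the polytope $P_G$ is full-dimensional and equal to $Q_G$.*

*(iii) Under the assumption that $Q_G\subseteq\operatorname{aff}(P_G)$ for all $G\in\mathcal G$, it is decidable whether $Q_G=P_G$ for all $G\in\mathcal G$.*

*(iv) If $P_G\subseteq Q_G\subseteq\operatorname{aff}(P_G)$ for all $G\in\mathcal G$, then, with the above data fixed, one can test in linear time whether a given $G\in\mathcal G$ satisfies $Q_G=P_G$.*

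*Proof.* We use the standard encoding of graphs of treewidth at most $k$ by trees [2, 7]. There is a regular set of trees over a finite alphabet that encodes exactly these graphs. The vertices and edges are represented by distinct nodes, whose letters record their types and labels. Every formula on graphs translates effectively into a monadic second-order formula on the trees. For fixed $k$, an encoding of a given graph can be computed in linear time [4].

Set $d(\sigma)=1$ for the letters representing variable-carrying elements, and $d(\sigma)=0$ otherwise. The translations of $\varphi$ and of the sentence define a finite-state family.

For a tuple satisfying a template, put
$$c_v:=\sum_{j:\,v\in Z_j}\alpha_j$$
at variable-carrying nodes, and put $\beta_v:=\sum_{j:\,v\in Z_j}\gamma_j$ at all nodes. Add $\gamma_0$ to $\beta_v$ at the root. Quantifying over the tuples gives an additive finite-state system that defines $Q_G$.

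Statements (i)–(iii) follow from Lemma 2.5 and Theorem 3.7. For (iv), run the automaton for $\mathcal T$ on an encoding of $G$. $\square$

For example, the stable set polytope is full-dimensional, and templates express its variable bounds, edge inequalities and odd-cycle inequalities
$$2x(Z)\le|Z|-1,\qquad Z\text{ the vertex set of an odd cycle}.$$
A graph is *$t$-perfect* if these inequalities are exact. The theorem of Boulala and Uhry [5], that series-parallel graphs are $t$-perfect, is thus one of the statements decided by Theorem 5.1(ii). Another is the description of the cut polytope of simple $K_5$-minor-free graphs by bounds and cycle inequalities [3], restricted to any fixed treewidth.

A $0/1$ matrix $A$ without zero rows is *ideal* if $\{x\in[0,1]^n:Ax\ge\mathbf 1\}$ is integral.

**Corollary 5.2** (Linear-time recognition). *For fixed $k$, one can recognize in linear time the $t$-perfect graphs among graphs of treewidth at most $k$. The same holds for the ideal matrices among sparsely represented matrices whose row–column incidence graph has treewidth at most $k$.*

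*Proof.* The first assertion follows from Theorem 5.1(iv). For the second, covers and covering inequalities are definable on the labeled incidence graph, and the inequalities are valid.

A variable that appears alone in a row equals one throughout the relaxation. For every other variable $j$, both $\mathbf 1$ and $\mathbf 1-e^j$ are covers. The relaxation therefore lies in the affine hull of the covers, and Theorem 5.1(iv) applies. $\square$

## 6 Closing remarks

For finite-state families and systems, the undecidable part of a convex hull statement is confined to the affine hull. When the system implies those equations, exactness can be decided for all instances at once.

The result is a decidability theorem, and we have not implemented it. The construction uses nested subset constructions, so the automata and the constants in the linear-time bounds are very large. Practical use would require working only with the sets of transitions that actually occur.

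Some descriptions lie outside the model. A right-hand side must have the form in (1), and cannot simply be specified as the optimum of the left-hand side. Also, the recursion for two-sided Gray intervals in [1] forms sums of previously generated rows and is not presented as a finite-state system. Theorem 3.7 can check any finite-state description proposed for those intervals, once their coordinate fixings are included, but we have not shown that one exists.

Finally, the search in Theorem 4.1 is guaranteed to stop only when an exact finite-state system exists. We do not know whether its existence is decidable. For additive systems describing full-dimensional families of integral points on words, Proposition 4.2 reduces this question to deciding whether the excess of the facets is bounded. It would also be of interest to know whether polynomial growth of the number of facets is decidable without assuming a finite-state description.
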